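# The Error Exponent of Verification-Based Recovery over Arbitrary Sensing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, how reliable verification-based recovery can be made by the choice of the sensing graph. The signal has $n$ elements, each nonzero independently with probability $\alpha$, and there are $m$ noiseless measurements with continuously distributed edge weights. Let $k=\alpha n$ be large and $(2+\epsilon)k\le m\le n/2$. We prove that the least failure probability of the SBB algorithm over all sensing graphs is
$$\exp\left(-\Theta\left(\frac{m}{\ln\ln(n/k)-\ln\ln(m/k)}\right)\right),$$
with constants that depend only on $\epsilon$. For the Genie algorithm, which is the peeling decoder of the erasure channel, the same law holds from $m\ge(1+\epsilon)k$. At a fixed oversampling ratio, the exponent per nonzero element therefore vanishes like $1/\ln\ln(1/\alpha)$, while that of exhaustive search does not vanish. In this limit, we locate the leading constant for the Genie within a factor of two. We also find the order of the exponent for partial recovery, and show that biregular graphs are far from optimal for sparse signals.

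## I. Introduction

In compressed sensing, a sparse signal in $\mathbb R^n$ is recovered from $m<n$ linear measurements. When the sensing matrix is sparse, the recovery can be carried out at low cost by *verification-based* (VB) algorithms [2]–[5]. These algorithms identify signal elements one after another and subtract them from the measurements.

Eftekhari, Heidarzadeh, Banihashemi and Lambadaris [1] studied four node-based VB algorithms, called Genie, LM, SBB and XH, over random biregular graphs. Their density evolution predicts the fraction of unverified nonzero elements after $\ell$ iterations. Their concentration theorem bounds the probability of a deviation $\epsilon$ from this prediction by $2e^{-\epsilon^2n/\mu}$, where $\mu$ grows exponentially with $\ell$. Below the success threshold, it is thus exponentially unlikely that a fixed fraction of the support stays unverified. The guaranteed exponent tends to zero with that fraction. Complete recovery fails with a probability that is only polynomially small on ensemble average, because two nonzero elements may have the same neighbors.

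In this paper, we ask how far these guarantees can be improved when the sensing graph is arbitrary and the number of iterations is unlimited. Let $k$ be the expected support size and $r=m/k$ the *oversampling ratio*. Exhaustive search with a generic dense matrix succeeds whenever the support has fewer than $m$ elements. For $r>1$, its failure probability is at most $e^{-k(r\ln r-r+1)}$, however sparse the signal is. Since the Genie can operate at any $r>1$, one might expect a well-designed graph to give it a comparable exponent.

We show that no graph does. At fixed $r$ and small density factor $\alpha=k/n$, each of the four algorithms fails with probability at least
$$\exp\left(-\frac{2.26\,(m-k)}{\ln\ln(1/\alpha)}\right)$$
on every sufficiently large sensing graph. In the same regime, we construct graphs whose exponent is at least $1.15(m-k)/\ln\ln(1/\alpha)$ for the Genie when $r>1$, and at least $1.15(m-2k)/\ln\ln(1/\alpha)$ for SBB when $r>2$. More generally, we find the order of the optimal exponent of these two algorithms uniformly in $n$, $k$, $m\le n/2$ and the number of elements that may stay unverified, provided $k$ is large and $r$ is bounded away from $1$ and $2$, respectively.

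The double logarithm has the following origin. Recovery is blocked by stopping sets inside the support. A good graph has none much smaller than $m/\ln(n/m)$, and the support is unlikely to contain one much larger than $k$. Between these sizes there are about $\ln\ln(1/\alpha)$ scales. A check node is useful at only a bounded number of scales, so some scale is poorly protected.

The main difficulty is to find enough stopping sets at that scale in an arbitrary graph. Two disjoint sets with the same neighborhood form a stopping set, and an entropy bound gives many pairs with the same neighborhood. When $n$ is proportional to $m$, however, such pairs overlap in linearly many elements, and peeling the overlap may unravel everything else. We remove the likely common elements one at a time, and prove that each removal gains more probability than it costs.

Section II gives the model and reviews earlier work. Section III relates the algorithms to stopping sets and states the results. Sections IV and V contain the converse and the construction, and Section VI treats biregular graphs. Two auxiliary lemmas are proved in the appendices.

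## II. Background

### A. Sensing Graphs and Inputs

A *sensing graph* $G$ is any bipartite graph with a set $V$ of $n$ variable nodes and a set $C$ of $m$ check nodes. Its edges carry independent weights from a continuous distribution, and each check measures the weighted sum of its neighbors. As in [1], each variable belongs to the support $\mathcal K$ independently with probability $\alpha$, and the signal is independent of the weights. We put $k=\alpha n$ and $r=m/k$.

The neighborhood of a node or a set is denoted by $\mathcal M(\cdot)$. For $X\subseteq V$, let $X_c=|X\cap\mathcal M(c)|$. A check with $X_c=1$ is a *singleton check* of $X$, and is *owned* by its neighbor in $X$. The set $X$ is a *stopping set* if it has no singleton check, and is *weak* if it has at most $|X|$ of them.

A union of stopping sets is a stopping set. Removing the owner of a singleton check shrinks $\mathcal M(X)$, so every $X$ contains a stopping set of size at least $|X|-m$.

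Logarithms are natural. We write $H$, $I$, $\mathrm{KL}$ and $h$ for entropy, mutual information, relative entropy and the binary entropy function. We use the Chernoff bound
$$\Pr[|\mathcal K|\ge u]\le (ek/u)^u,\qquad u\ge k. \tag{1}$$

### B. Previous Work on VB Algorithms and Peeling

Work on VB algorithms has mostly concerned thresholds. Zhang and Pfister [5] obtained the high-rate scaling for regular graphs. Irregular graphs [6] and spatial coupling [7] improve the thresholds. The degree distributions of Luby et al. [8] let the Genie operate at any $r>1$. Measuring each check twice with different weights gives recovery with unknown support at any $r>2$; see Li et al. [9]. We use both devices.

Stopping sets were identified as the obstruction to peeling in [10]. Their enumeration gives error bounds for particular random and expurgated ensembles [11], [12]. For arbitrary graphs, the standard obstructions are a support larger than $m$ and a single smallest stopping set. At fixed $r$, both limit the exponent only to $O(k)$, so they do not separate its order from that of optimal decoding.

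The closest construction is the stacked invertible Bloom lookup table of Fleischhacker et al. [13]. It peels $k$ keys with failure probability $\delta$ using $O(k+\ln(1/\delta)\ln\ln(1/\delta))$ cells. For $m$ proportional to $k$, this is an exponent of order $m/\ln m$, which is sublinear in the block length. The lower bound in [13] concerns the classical table with a fixed number of hash functions. Belazzougui et al. [14] obtain high reliability by adding an algebraic decoder. Our construction has layers for different scales, as do [13] and the conflict resolution schemes of Komlós and Greenberg [15].

The principle that a test isolates elements at only a few scales underlies lower bounds for radio networks [16], [17]. Our converse combines it with two other known tools: querying all coordinates of large posterior probability, as in Barak and Mahmoody [18], and an entropy inequality of Shearer's type [19]. We know of no earlier determination of the order of the optimal exponent for high-rate peeling when $k$, $m$ and $n$ are proportional.

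## III. VB Algorithms, Stopping Sets and Error Exponents

### A. Verification Rules and Stopping Sets

We use the message-passing form of the algorithms in [1, Sec. IV]. After the verified variables have been subtracted, a check sends each remaining neighbor its residual value divided by the edge weight. A variable can be verified with a received value in three cases:

- **ZCN:** the value is zero.
- **D1CN:** the sender has no other unverified neighbor.
- **ECN:** the same value arrives from at least two checks.

SBB uses all three rules, and LM uses the first two. XH uses ZCN and a majority version of ECN. The Genie knows $\mathcal K$ and uses D1CN. With continuous weights, the three rules almost surely make no false verification. As in [1], we consider XH only when it makes none either.

**Fact 1.** *Let $X$ be the set of nonzero variables that are unverified when the algorithm stops. Almost surely:*

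*(a) For each of the four algorithms, $X$ contains every stopping set contained in $\mathcal K$.*

*(b) For the Genie, $X$ is a stopping set. For SBB, no variable owns two singleton checks of $X$. In both cases $X$ is weak.*

*Proof.* Almost surely, a message to a variable equals its true value exactly when the sender has no other unverified nonzero neighbor. Hence no element of a stopping set in $\mathcal K$ can be the first of that set to be verified. This gives (a). One singleton check lets the Genie proceed, and two with the same owner let SBB proceed. This gives (b). ∎

### B. Main Results

Let $P_s(G)$ be the probability that at least $s$ nonzero variables are unverified when the algorithm stops. If no variable is isolated, $P_1(G)$ is the probability that the signal is not completely recovered. The optimal exponent is
$$E_s=\max_G\ \ln\frac1{P_s(G)},$$
where $G$ ranges over all graphs with $n$ variables and $m$ checks. No random ensemble does better than its best member. Put $\nu=1$ for the Genie and $\nu=2$ for SBB.

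**Theorem 1.** *For every $\epsilon>0$ there are positive constants $c_1,c_2,k_0$ such that, if $k\ge k_0$, $(\nu+\epsilon)k\le m\le n/2$ and $1\le s\le k$, then the Genie and SBB satisfy*
$$\frac{c_1m}{\Gamma}\le E_s\le\frac{c_2m}{\Gamma},\qquad \Gamma=\min\left\{\ln\frac ms,\ \ln\ln\frac nk-\ln\ln\frac mk\right\}.$$
*The lower bound is attained by graphs of average variable degree $O(\ln(n/m))$.*

The choice $s=\lceil\delta k\rceil$ gives the best possible order of the below-threshold guarantee in [1]. For complete recovery of sparse signals, we obtain explicit constants. Define
$$\kappa_0=\int_0^\infty-\ln(1-\lambda e^{-\lambda})\frac{d\lambda}{\lambda}=\sum_{i\ge1}\frac{(i-1)!}{i^{i+1}}\approx1.158,$$
$$\kappa_1=\int_0^\infty h(e^{-\lambda})\frac{d\lambda}{\lambda}=1+\sum_{i\ge1}\frac{\ln(1+1/i)}{i}\approx2.258 .$$

**Theorem 2.** *Fix $r>\nu$ and $\epsilon>0$, and let $m=\lfloor rk\rfloor$. For every sufficiently small $\alpha$, and then all sufficiently large $n$, the Genie and SBB satisfy*
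$$(\kappa_0-\epsilon)\frac{m-\nu k}{\ln\ln(1/\alpha)}\le E_1\le(\kappa_1+\epsilon)\frac{m-k}{\ln\ln(1/\alpha)} .$$

The upper bounds in both theorems use only Fact 1(a). They therefore hold for all four algorithms, in the range stated for the Genie. We do not claim matching constructions for LM and XH, and we do not determine the exact constant in Theorem 2.

The last result shows that no choice of degrees and no expurgation brings the graphs of [1] close to the optimum.

**Theorem 3.** *Fix $r>1$ and $\epsilon>0$. For every sufficiently small $\alpha$, and then all sufficiently large $n$, every biregular graph with $k\le m\le rk$ satisfies, for all four algorithms,*
$$\ln\frac1{P_1(G)}\le k\exp\left(-(1-\epsilon)\sqrt{\ln(1/\alpha)/r}\right).$$

The proofs use the parameters
$$L=\ln\frac nm,\qquad \Lambda=\min\Big\{L,\frac ms\Big\},\qquad \rho=\max\Big\{1,\ln\frac mk\Big\},\qquad Q=\frac\Lambda\rho .$$
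Under the assumptions of Theorem 1,
$$\Gamma=\Theta(\ln(1+Q)), \tag{2}$$
with constants depending only on $\epsilon$. Indeed, the second term of $\Gamma$ equals $\ln(1+L/\ln r)$, and $\rho=\Theta(\ln r)$. For the first term, $y=m/s\ge r\ge1+\epsilon$ gives $1\le\rho\le\sqrt y$, and so $\ln(1+y/\rho)=\Theta(\ln y)$.

## IV. Failure Probability over Arbitrary Graphs

The converse rests on the following statement.

**Theorem 4.** *For every $\epsilon>0$ there is $Q_0$ with the following property. Let $G$ be any bipartite graph with $m\ge1$ checks, and let $\alpha\in(0,1)$ and $s\ge1$. If $Q\ge Q_0$, then*
$$\Pr[\mathcal K\text{ contains a stopping set of size at least }s]\ge\exp\left(-(\kappa_1+\epsilon)\frac m{\ln Q}\right).$$

The proof occupies Sections IV-A to IV-D. Fix $\tau\in(0,1/2)$ and put $\omega=\ln Q$. In these subsections, asymptotic notation refers to $Q\to\infty$ with $\tau$ fixed, and is uniform in all other parameters. Note that $L\ge Q$ and $m\ge Q$.

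### A. Choice of a Subgraph and a Scale

We first discard variables on which too many checks depend. The next lemma is proved in Appendix I.

**Lemma 1.** *For all positive integers $\Delta,D$, there are a set $V'\subseteq V$ with $|V\setminus V'|\le m\Delta/D$ and a subgraph $G'$ of $G$ on $V'\cup C$ such that:*

- *every variable has degree at most $D$ in $G'$;*
- *every check either keeps all its edges to $V'$ or has degree $\Delta$ in $G'$.*

Set
$$t_0=\frac{m\omega^2}{n\Lambda},\qquad t_1=\frac m{n\rho\omega^2},\qquad \Delta=\Big\lceil\frac\omega{t_0}\Big\rceil,\qquad D=\Big\lceil\frac{2m\Delta}n\Big\rceil,$$
and apply the lemma. Then $N:=|V'|\ge n/2$ and $D\le2\Lambda/\omega+3=o(L)$.

Let $d(c)$ be the number of neighbors of $c$ in $V'$ in the original graph. We have $\int_0^\infty h(e^{-td(c)})\,dt/t\le\kappa_1$ and $t_1/t_0=Q/\omega^4$. Averaging over $\ln t$ gives a $t\in[t_0,t_1]$ with
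$$\sum_ch(e^{-td(c)})\le(\kappa_1+o(1))\frac m\omega .$$

Let $\mu$ be the distribution on subsets of $V'$ that includes each variable independently with probability $p=1-e^{-t}$. Draw $S\sim\mu$ and put $Y=\mathcal M(S)$. Neighborhoods refer to $G$ unless $G'$ is named. By subadditivity,
$$H(Y)\le(\kappa_1+o(1))\,m/\omega. \tag{3}$$

Write $j=pN$ and $\xi=\ln((1-p)/p)$. Since $t\le e^{-L}/\omega^2$, we have $p=(1-o(1))t$. Hence, for large $Q$,
$$\xi\ge L,\qquad p\Delta\ge\frac\omega2,\qquad \frac{m\omega^2}{3\Lambda}\le j\le Nt\le\frac m{\rho\omega^2}. \tag{4}$$

### B. Removal of Likely Variables

Let $\eta=L^{-3}$ and fix an order on $V'$. We expose information about $S$ as follows.

1. Set $B=\emptyset$ and reveal $Y$.
2. Find the first unqueried variable $v$ whose conditional probability of lying in $S$, given everything revealed so far, is at least $\eta$. If there is none, stop.
3. Query whether $v\in S$. If it is, add $v$ to $B$ and reveal $\mathcal M(S\setminus B)$. Return to step 2.

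The transcript $\Theta$ is a deterministic function of $S$. It determines the final set $B$. Put
$$R=S\setminus B,\qquad U=\mathcal M(R),\qquad b=\mathbf E|B| .$$
The transcript also determines $U$. No queried variable lies in $R$, so the stopping rule gives
$$\Pr[v\in R\mid\Theta]<\eta\qquad\text{for all }v\in V'. \tag{5}$$

The key estimate is that the transcript contains little information beyond $Y$.

**Lemma 2.** *We have*
$$(1-\tau)H(\Theta)\le H(Y)+b\ln\frac e\eta+\frac{Db+me^{-\tau p\Delta}}\tau .$$

*Proof.* Let $W\subseteq V'$ contain each variable independently with probability $\tau$, independently of $S$. Let $Z=(W,S\cap W)$. The exposure procedure does not see $Z$.

Let $\sigma_v$ be the indicator of $v\in S$. These indicators are independent, so for $v\notin A$ the quantity
$$I(\Theta;\sigma_v\mid\sigma_A)=H(\sigma_v)-H(\sigma_v\mid\Theta,\sigma_A)$$
increases with $A$. The chain rule then gives
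$$I(\Theta;Z)\le\tau\sum_vI(\Theta;\sigma_v\mid\sigma_u,\,u<v)=\tau H(\Theta).$$
Thus $(1-\tau)H(\Theta)\le H(\Theta\mid Z)$. We bound the right side by the chain rule along the transcript.

Step 1 contributes at most $H(Y)$.

For the queries, we drop the conditioning on $Z$. A query with conditional success probability $q\ge\eta$ contributes $h(q)\le q\ln(e/\eta)$. The expected sum of these probabilities is $b$. The queries therefore contribute at most $b\ln(e/\eta)$.

It remains to bound the updates of $\mathcal M(S\setminus B)$. Just after $v$ joins $B$, call a check $c\in\mathcal M(v)$ *open* if it has no neighbor in $(S\cap W)\setminus B$. The open checks are determined by $Z$ and the past, and only they can leave $\mathcal M(S\setminus B)$. So the updates contribute at most $\ln2$ times the expected number of open checks, counted over all steps.

Condition on $S$, which fixes the whole run. A check $c\in\mathcal M(v)$ that has $i$ neighbors in the current set $S\setminus B$ is open with probability $(1-\tau)^i$. As the neighbors of $c$ join $B$, the number $i$ takes each value $S_c-1,\dots,R_c$ once. The conditional expected number of open checks is thus
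$$\frac1\tau\sum_c\left[(1-\tau)^{R_c}-(1-\tau)^{S_c}\right].$$

At most $D|B|$ checks have a $G'$-neighbor in the final set $B$, and each contributes at most $1$ to the sum. Consider any other check. If it keeps all its edges to $V'$ in $G'$, then $R_c=S_c$ and it contributes $0$. Otherwise it has $\Delta$ neighbors in $G'$, and $R_c\ge S'_c$, where $S'_c$ counts those that lie in $S$. Finally,
$$\mathbf E(1-\tau)^{S'_c}=(1-\tau p)^\Delta\le e^{-\tau p\Delta}.$$
The sum therefore has mean at most $Db+me^{-\tau p\Delta}$, which proves the lemma. ∎

### C. Two Sets with the Same Neighborhood

Given $\Theta$, draw $R'$ independently of $R$ and with the same conditional distribution. Then $\mathcal M(R')=\mathcal M(R)=U$. Let $\pi$ be the distribution of $(R,R')$. We compare it with $\mu\otimes\mu$.

For a transcript $\theta$, let $B_\theta$ be its set $B$, and let $\mathcal F_\theta$ be the family of possible values of $R$. For $X\in\mathcal F_\theta$, we have $\mu(X\cup B_\theta)=e^{-\xi|B_\theta|}\mu(X)$. Hence the conditional distribution of $R$ is $\mu(\cdot\mid\mathcal F_\theta)$, and
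$$\mu(\mathcal F_\theta)=e^{\xi|B_\theta|}\Pr[\Theta=\theta].$$
It follows that
$$\mathrm{KL}(\pi\|\mu\otimes\mu)+I(R,R';\Theta)=-2\,\mathbf E\ln\mu(\mathcal F_\Theta)=2H(\Theta)-2\xi b. \tag{6}$$

The set $U$ is a function of $R$ and also of $\Theta$, and $Y=U\cup\mathcal M(B)$. Moreover, Gibbs' inequality gives $H(B)\le-\mathbf E\ln\mu(B)=\xi b+Nt$. Therefore
$$I(R,R';\Theta)\ge H(U)\ge H(Y)-H(B)\ge H(Y)-\xi b-Nt .$$
Substituting this and Lemma 2 into (6), and using $2/(1-\tau)\le4$, we obtain
$$\mathrm{KL}(\pi\|\mu\otimes\mu)+b\left[\xi-4\ln\frac e\eta-\frac{4D}\tau\right]\le\frac{1+\tau}{1-\tau}H(Y)+Nt+\frac{4m}\tau e^{-\tau p\Delta}.$$

The bracket is at least $L/2$ for large $Q$, because $\xi\ge L$, $\ln(e/\eta)=O(\ln L)$ and $D=o(L)$. By (4), the last two terms on the right are $o(m/\omega)$. Together with (3), this yields
$$\mathrm{KL}(\pi\|\mu\otimes\mu)+\frac{bL}2\le\left(\frac{1+\tau}{1-\tau}\kappa_1+o(1)\right)\frac m\omega. \tag{7}$$
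In particular $b=O(m/L)$, and so $b=o(j)$ by (4).

### D. Completion to a Stopping Set

Let $\mathcal A$ be the collection of pairs of subsets of $V'$ such that both sets have size in $[s,2j]$, and their union can be made a stopping set by adding at most $m/L^2$ variables. We claim that
$$\pi(\mathcal A)=1-o(1). \tag{8}$$

By (4), $j\ge\omega^2s/3$. The inequalities of Chebyshev and Markov show that $j/2\le|S|\le2j$ and $|B|\le j/4$ with probability $1-o(1)$. In that case $s\le|R|\le2j$. The set $R'$ has the same distribution as $R$.

If $c$ is a singleton check of $R\cup R'$, then $c\in U$. So $c$ has exactly one neighbor $v$ in $R$, and $v\in R'$. By (5) and conditional independence, this has probability at most $\eta$. With probability at least $1-1/L$, there are thus at most $m/L^2$ singleton checks.

Each of them can be repaired. By (5), some member of $\mathcal F_\Theta$ omits $v$. That member has neighborhood $U$, so it contains a neighbor $v'\ne v$ of $c$ with $\mathcal M(v')\subseteq U$. Add one such $v'$ for each singleton check. In the resulting set, every check in $U$ has at least two neighbors and every other check has none. This proves (8).

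Applying the data processing inequality to the indicator of $\mathcal A$, and using (7) and (8), we get
$$\ln\frac1{(\mu\otimes\mu)(\mathcal A)}\le\frac{\mathrm{KL}(\pi\|\mu\otimes\mu)+\ln2}{\pi(\mathcal A)}\le\left(\frac{1+\tau}{1-\tau}\kappa_1+o(1)\right)\frac m\omega. \tag{9}$$

We now return to the support. Let $p'=\min\{p,\alpha/3\}$. Let $K_1,K_2,K_3$ be independent random sets, where $K_1,K_2\subseteq V'$ have density $p'$ and $K_3\subseteq V$ has density $\alpha/3$. We can couple them with $\mathcal K$ so that $\mathcal K$ contains their union.

For every $X\subseteq V'$, we have $\Pr[K_1=X]\ge(p'/p)^{|X|}\mu(X)$. Suppose that $(K_1,K_2)\in\mathcal A$ and that $K_3$ contains a repairing set fixed for this pair. Then $\mathcal K$ contains a stopping set of size at least $s$. This event has probability at least
$$(\mu\otimes\mu)(\mathcal A)\,(p'/p)^{4j}\,(\alpha/3)^{m/L^2}.$$

Since $p\le m/n$, we have $\ln(p/p')\le\rho+\ln3$. By (4), $4j\ln(p/p')=O(m/\omega^2)$. Also $\ln(3/\alpha)\le\ln3+L+\rho=O(L)$, so the last factor is $e^{-O(m/L)}$. Both losses in the exponent are $o(m/\omega)$. Using (9) with $\tau$ small proves Theorem 4. ∎

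### E. Upper Bound in Theorem 1

By Fact 1(a), it suffices to find stopping sets of size at least $s$ in $\mathcal K$. Take $Q_0\ge2$ from Theorem 4 with $\epsilon=1/2$. For $Q\ge Q_0$, the bound follows from that theorem and (2). For $Q<Q_0$, it is enough to show that $E_s=O(m/Q)$.

*Case 1: $L>Q_0\rho$.* Here $\Lambda=m/s$ and $Q\ge\sqrt{m/s}\ge\sqrt r$, so $r$ is bounded. We have
$$\Pr[|\mathcal K|=2m]\ge(2r)^{-2m}e^{-2k}=e^{-O(m)}.$$
A support of this size contains a stopping set of size at least $m\ge s$. Hence $E_s=O(m)=O(m/Q)$.

*Case 2: $L\le Q_0\rho$.* We claim that any set of more than $n/2$ variables contains a nonempty stopping set of size at most $8m/L+2$. Regard the unweighted columns as vectors over $\mathbb F_2$. A set of columns with zero sum is a stopping set.

If $L\le4$, use a linear dependence among $m+1$ columns. If $L>4$, put $u=\lceil2m/L\rceil\le m$. There are at least $(n/2m)^u>2^m$ subsets of size $u$. Two of them have the same sum, and their symmetric difference proves the claim.

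Since $s<m\le n/2$, we can collect disjoint stopping sets of this kind until their union has size at least $s$. The union has size at most $s+8m/L+2=O(m/\Lambda)$. As $\ln(1/\alpha)\le L+\rho=O(\rho)$, it lies in $\mathcal K$ with probability $e^{-O(m\rho/\Lambda)}=e^{-O(m/Q)}$. ∎

### F. Upper Bound in Theorem 2

Fix $\delta\in(0,1/3)$. We may assume that the Genie succeeds on $G$ with probability at least $1/2$, since otherwise the bound is immediate. For large $n$, with probability at least $1/4$, it succeeds and $|\mathcal K|\ge(1-\delta)k$.

On this event, verify one nonzero variable at a time until $a=\lceil\delta k\rceil$ remain. Each step removes at least one check from the neighborhood of the remaining variables. That neighborhood is then contained in a set $U$ of $m'=\lceil m-(1-3\delta)k\rceil$ checks.

Let $V_U=\{v:\mathcal M(v)\subseteq U\}$. There are at most $2^m$ choices of $U$, so for one of them
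$$2^{-m-2}\le\Pr[|\mathcal K\cap V_U|\ge a]\le(e\alpha|V_U|/a)^a .$$
Hence $|V_U|\ge\beta n$, where $\beta>0$ depends only on $r$ and $\delta$.

Stopping sets of the graph on $V_U\cup U$ are stopping sets of $G$. For this graph, with $s=1$ and $n$ large, $\rho=O(1)$ and $\Lambda=\ln(1/\alpha)+O(1)$. Theorem 4 gives, as $\alpha\to0$,
$$\ln\frac1{P_1(G)}\le(\kappa_1+o(1))\frac{m'}{\ln\ln(1/\alpha)} .$$
Taking $\delta$ small completes the proof. ∎

## V. Sensing Graphs with Optimal Exponent Order

The graph is assembled from *layers*, which are graphs on $V$ with disjoint sets of checks. A set that is weak in the whole graph is weak in each layer. Unused checks are left isolated.

### A. Large and Small Sets

Large sets are handled by the degree distribution of [8]. We need a bound that is uniform in $\alpha$, and prove it in Appendix II.

**Lemma 3.** *For $\zeta,\delta\in(0,1)$ there are positive $c,d,k_0$, depending only on $\zeta$ and $\delta$, with the following property. For $k\ge k_0$, there is a random layer with at most $(1+\zeta)k$ checks and variable degrees at most $d+1$, such that $\mathcal K$ contains a stopping set of size at least $\delta k$ with probability at most $e^{-ck}$.*

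The *bulk layer* consists of $\nu$ copies of this layer, with independent weights. By Fact 1(b), the set left by the algorithm is a stopping set of each copy.

For small sets we use the standard existence theorem for expanders [20, Ch. 13]. For each integer $1\le u\le n/2$, there is a graph with $O(u\ln(en/u))$ checks and common variable degree $d=O(\ln(en/u))$, such that $|\mathcal M(X)|\ge\frac34d|X|$ whenever $|X|\le u$. By repeating checks, we may assume $d\ge3$. A nonempty $X$ of size at most $u$ then has at least
$$2|\mathcal M(X)|-d|X|\ge d|X|/2>|X|$$
singleton checks.

For $\beta\in(0,1/2]$, the *expander layer* is this graph with $u=\lfloor\beta m/L\rfloor$; it is omitted if $u=0$. It has no nonempty weak set of size at most $\beta m/L$. Since $L\ge\ln2$, it uses $O(\beta\ln(1/\beta))\,m$ checks. For fixed $\beta$, its variable degree is $O(L)$.

### B. Intermediate Sets

The remaining sizes are handled by a *graded layer*, whose check degrees are spread geometrically.

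**Lemma 4.** *For every $\kappa\in(0,\kappa_0)$ there is $A$ with the following property. For $k,T\ge1$ and $1\le u_0\le u_1$, there is a random layer with at most*
$$T\ln(u_1/u_0)+A\big(T+\sqrt{ku_1}\big)$$
*checks, such that $\mathcal K$ contains a weak set of size in $[u_0,u_1]$ with probability at most $e^{-\kappa T}$. The expected variable degree is at most $A(T/u_0+\sqrt{k/u_0})$.*

*Proof.* By monotone convergence, we can choose $a\ge2$ such that
$$g(\lambda)=-\ln\big(1-(1-1/a)\lambda e^{-\lambda}\big)\quad\text{satisfies}\quad\int_{1/a}^ag(\lambda)\frac{d\lambda}\lambda\ge\kappa .$$
A check of *intensity* $t$ is joined to each variable independently with probability $1-e^{-t}$. Take two groups of independent checks:

1. one check of intensity $e^{-i/T}$ for each integer $i$ with $e^{-i/T}\in[1/(au_1),\,a/u_0]$;
2. $\lceil24\sqrt{akJ}\rceil$ checks of intensity $1/J$ for each power of two $J\in(u_0/2,u_1]$.

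The first group has at most $T\ln(a^2u_1/u_0)+1$ checks. The size of the second group and the expected degree are bounded by summing geometric series.

Fix a set $X$ of size $j\in[u_0,u_1]$. A check of intensity $t$ is a singleton check of $X$ with probability $j(e^t-1)e^{-jt}\ge jte^{-jt}$. If $F$ is the number of singleton checks, then
$$\Pr[F\le j]\le a^j\,\mathbf Ea^{-F}\le a^j\exp\Big(-\sum_cg(jt_c)\Big),$$
where $t_c$ is the intensity of $c$.

In the first group, the points $\ln(jt_c)$ include all points of a grid of spacing $1/T$ that lie in $[-\ln a,\ln a]$. The function $g$ is unimodal and smaller than $1/2$. An interval of length $l$ contains at least $Tl-1$ grid points. Integrating over the level sets of $g$ shows that this group contributes at least $\kappa T-1/2$ to the sum.

In the second group, take $J$ with $J\le j<2J$. Since $g\ge1/8$ on $[1,2]$, its checks contribute at least $3\sqrt{akJ}\ge2\sqrt{akj}$.

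Finally, $\ln x\le x-1$ gives
$$\binom nj\alpha^ja^j\le(eak/j)^j\le e^{2\sqrt{akj}-j}.$$
The expected number of weak subsets of $\mathcal K$ with size in $[u_0,u_1]$ is therefore at most $e^{1/2-\kappa T}\sum_{j\ge1}e^{-j}<e^{-\kappa T}$. ∎

### C. Lower Bound in Theorem 1

Assume $\epsilon\le1$. We always use the expander layer. Where the graded layer is used, its parameters are
$$\kappa=1,\qquad u_0=\max\{s,\beta m/L\}\ge\frac{\beta m}\Lambda,\qquad T=\frac{\gamma m}{\ln(1+Q)},$$
with a small constant $\gamma$; it is omitted if $u_0>u_1$. Since $Q\le m$, the number $T$ is large when $k_0$ is large.

Let $X$ be the set left by the algorithm. By Fact 1(b), these two layers ensure that
$$\Pr[s\le|X|\le u_1]\le e^{-T}. \tag{10}$$

In the first two cases below, $\beta$ is an absolute constant for which the expander layer has at most $m/2$ checks, and $r_0$ is a sufficiently large absolute constant.

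*Case 1: $r>r_0$ and $Q<1$.* Since $m/s\ge r>\rho$, we have $\Lambda=L<\rho=\ln r$. Use the expander layer alone. Failure requires $|\mathcal K|>u:=\beta m/L$. Here $u/k\ge\beta r/\ln r\ge e\sqrt r$. By (1), the failure probability is at most $e^{-u\rho/2}=e^{-\beta m/(2Q)}$.

*Case 2: $r>r_0$ and $Q\ge1$.* Take $u_1=m/\rho$. By (1), $\Pr[|\mathcal K|>u_1]\le e^{-m/2}$. We have $u_1/u_0\le Q/\beta$ and $\sqrt{ku_1}\le m/\sqrt{r_0}$. So the graded layer has at most $m/2$ checks if $\gamma$ is small. By (10), $\Pr[|X|\ge s]\le e^{-T}+e^{-m/2}$.

*Case 3: $r\le r_0$.* Add the bulk layer with $\zeta=\epsilon/4$, and take $u_1=\delta k$. At least $\epsilon k/2\ge\epsilon m/(2r_0)$ checks remain available. Here $\rho$ is bounded and $Q$ is bounded below, so
$$\ln(u_1/u_0)\le\ln(\rho Q/\beta)=O(\ln(1+Q))$$
for fixed $\beta$. Choose $\beta$ and $\delta$ small, and then $\gamma$ small, in terms of $\epsilon$. The expander and graded layers then fit. By (10) and Lemma 3, $\Pr[|X|\ge s]\le e^{-T}+e^{-ck}$.

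In each case, the average of $P_s(G)$ is $\exp(-\Omega(m/\ln(1+Q)))$. When the graded layer is used, $T=O(m)$ and $u_0\ge\beta m/L$, so the expected number of edges is $O(nL)$ in every case. By Markov's inequality, some graph has both $P_s(G)$ and its number of edges at most three times their means. The result follows from (2). ∎

### D. Lower Bound in Theorem 2

Fix $\kappa<\kappa_0$ and a small $\zeta>0$. Use the bulk layer, which has at most $(\nu+2\zeta)k$ checks, with $\delta$ chosen so that $A\sqrt\delta\le\zeta$. Choose $\beta$ so that the expander layer has at most $\zeta k$ checks. For the graded layer, take
$$u_0=\frac{\beta m}L,\qquad u_1=\delta k,\qquad T=\frac{(r-\nu-5\zeta)k}{\ln(u_1/u_0)+A}.$$
For small $\alpha$ and large $n$, these parameters are admissible, and the total number of checks is at most $(r-\zeta)k\le m$.

The average failure probability is at most $e^{-ck}+e^{-\kappa T}$, where $c$ does not depend on $\alpha$. Moreover, $\ln(u_1/u_0)=\ln\ln(1/\alpha)+O(1)$. The second term thus dominates for small $\alpha$. Taking $\kappa$ close to $\kappa_0$ and $\zeta$ small proves the bound. ∎

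## VI. Biregular Graphs

*Proof of Theorem 3.* Let the degrees be $(d_v,d_c)$. Put $\lambda=\alpha d_c$ and $\lambda_0=\sqrt{\ln(1/\alpha)/r}$. Counting edges gives $d_v\le r\lambda$. Below, $o(1)$ refers to $\alpha\to0$.

Suppose first that $\lambda\ge\lambda_0$. A check has fewer than two neighbors in $\mathcal K$ with probability
$$q\le(1+2\lambda)e^{-\lambda}\le e^{-(1-o(1))\lambda_0}.$$
Increasing events are positively correlated under a product measure [23]. So, with probability at least $(1-q)^m\ge e^{-2qm}$, every check has at least two neighbors in $\mathcal K$. The support is then a nonempty stopping set, and the bound follows.

Now suppose that $\lambda<\lambda_0$. Put
$$\theta=(2r\alpha)^{1/(r\lambda_0)}=e^{-(1-o(1))\lambda_0},\qquad a=\lceil\theta m\rceil+d_v .$$
For small $\alpha$ and large $n$, we have $a\le m$. A uniformly random set of $a$ checks contains the neighborhood of a given variable with probability at least $\theta^{d_v}\ge2r\alpha$. Some set of $a$ checks therefore contains the neighborhoods of at least $2rk>a$ variables.

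A linear dependence over $\mathbb F_2$ among $a+1$ of these columns gives a nonempty stopping set of size at most $a+1$. Hence, for large $n$,
$$\ln\frac1{P_1(G)}\le(a+1)\ln\frac1\alpha\le k\,e^{-(1-o(1))\lambda_0}.\qquad∎$$

## Appendix I. Proof of Lemma 1

Among the subgraphs with check degrees at most $\Delta$ and variable degrees at most $D$, let $G_0$ have the most edges. Direct the edges of $G_0$ from variables to checks, and all other edges from checks to variables. Let $\mathcal R$ be the set of nodes reachable from the checks of $G_0$-degree less than $\Delta$, including those checks.

Every variable in $\mathcal R$ has degree $D$ in $G_0$. Otherwise, exchanging the edges along a directed path to it would enlarge $G_0$. Since $G_0$ has at most $m\Delta$ edges, $|\mathcal R\cap V|\le m\Delta/D$.

Put $V'=V\setminus\mathcal R$, and let $G'$ be the restriction of $G_0$ to $V'\cup C$. If a check lies in $\mathcal R$, all its edges outside $G_0$ lead into $\mathcal R$, so it keeps all its edges to $V'$. If a check lies outside $\mathcal R$, it has $\Delta$ edges in $G_0$, and none comes from a variable in $\mathcal R$. Its degree in $G'$ is then $\Delta$. ∎

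## Appendix II. Proof of Lemma 3

Choose an integer $d$ with $(1+1/d)(1+\zeta/2)\le1+\zeta$, and let $H_d=\sum_{i=1}^d1/i$. Take $\lfloor(1+\zeta)k\rfloor$ checks. Each variable independently chooses a degree $i\in\{2,\dots,d+1\}$ with probability $(d+1)/(d\,i(i-1))$, and then a uniformly random set of $i$ checks. The mean degree is $(1+1/d)H_d$. The degree distribution from the edge perspective is
$$\lambda(x)=\frac1{H_d}\sum_{i=1}^d\frac{x^i}i .$$

The support exceeds $k'=\lceil(1+\zeta/2)k\rceil$ with probability $e^{-\Omega(k)}$. Adding variables preserves stopping sets. It therefore suffices to run the Genie on exactly $k'$ independent variables of the above kind. This experiment does not involve $n$ or $\alpha$.

As $k\to\infty$, neighborhoods of fixed depth converge to those of a random tree whose check degrees are Poisson with mean at most $H_d$. By density evolution for erasures [8], [21], the limiting probability $x_\ell$ of an unresolved variable-to-check message satisfies
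$$x_0=1,\qquad x_{\ell+1}\le\lambda(1-e^{-H_dx_\ell}).$$
Comparison with the series of $-\ln(1-y)$ gives $\lambda(1-e^{-H_dx})<x$ for $x>0$. Hence $x_\ell\to0$. We can thus fix $\ell$ such that, for large $k$, the number $F$ of variables left after $\ell$ parallel iterations has mean at most $\delta k/2$.

Now compare the runs with and without one given variable. Let $X_i\supseteq X'_i$ be their unverified sets after $i$ iterations. Suppose that $v\in X'_i$ and $v\in X_{i+1}\setminus X'_{i+1}$. Then $v$ owns a singleton check of $X'_i$ that also has a neighbor in $X_i\setminus X'_i$. There are at most $(d+1)|X_i\setminus X'_i|$ such checks. By induction,
$$|X_\ell\setminus X'_\ell|\le(d+2)^\ell .$$

Changing the neighborhood of one variable therefore changes $F$ by at most $(d+2)^\ell$. The bounded differences inequality [22] gives
$$\Pr[F\ge\delta k]\le\exp\left(-\frac{2(\delta k/2)^2}{k'(d+2)^{2\ell}}\right)=e^{-\Omega(k)}.$$
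Every stopping set among the $k'$ variables has size at most $F$, which proves the lemma. ∎
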